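# Towards a Simpler Theory of Default Policies in Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized policy optimization steers a learner with a penalty for departing from a default policy. Moskovitz, Arbel, Parker-Holder and Pacchiano (2022) bounded the error and iteration complexity of this method in terms of the total variation distance between the default and an optimal policy. Their analysis uses the policy gradient theorem, a two-stage estimate at stationary points, and an imported bound on second derivatives of the value function. Here we give a self-contained proof, about a page long, in which the value function is never differentiated. One lower bound on the objective identifies the gradient and measures the progress of each step. One product inequality then gives both branches of the error bound, each in a sharper form. We also show by example that some of the printed statements need corrections, and we prove the corrected forms with the original constants.

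## 1 INTRODUCTION

An agent that has solved several related tasks often has a good guess about how to act in the next one. *Regularized policy optimization* (RPO) stores this guess as a *default policy* and charges the learner a Kullback–Leibler (KL) penalty for moving away from it (Teh et al., 2017).

Moskovitz et al. (2022), henceforth MAPP, quantified the benefit. Their main result has two parts. If the default is within total variation (TV) distance $\alpha(s)$ of an optimal policy at each state $s$, then approximate stationary points of the regularized objective have an error controlled by $\alpha$. Moreover, gradient ascent reaches such a point in polynomially many steps. We ask how much machinery each part needs.

***Q1:** Can the progress of gradient ascent be measured without differentiating the value function?*

***Q2:** What is the most direct route from a small gradient to a small error?*

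Our contributions are as follows.

- We derive the gradient formula and the ascent inequality together, from $e^x\ge 1+x$ and a bound on the softmax normalizer (Lemma 4.1).
- We obtain the two branches of the error bound from the two factors of a single product (Theorem 4.2). The iteration complexity follows for every initialization (Theorem 4.3).
- We recover the guarantees of MAPP (Corollary 4.4). Section 6 lists every difference from their printed statements.

## 2 REGULARIZED POLICY OPTIMIZATION

**Reinforcement learning.** Fix a finite Markov decision process with states $\mathcal S$, actions $\mathcal A$ with $|\mathcal A|\ge2$, rewards $r(s,a)\in[0,1]$ and discount $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. A policy $\pi$ has value function $V^\pi$ and action-value function $Q^\pi$, both with values in $[0,H]$, and advantage $A^\pi=Q^\pi-V^\pi$. For a start distribution $\rho$, write

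$$V^\pi(\rho)=\mathbb E_{s\sim\rho}V^\pi(s),\qquad d^\pi_\rho(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,{\Pr}^\pi_\rho(s_t=s).$$

Training uses a start distribution $\mu$ with full support, and evaluation uses an arbitrary $\rho$. Let $\pi^\star$ be a deterministic policy that is optimal from every state, with actions $a^\star(s)$ and value $V^\star$. The distribution mismatch coefficient is $D=\|d_\rho^{\pi^\star}/\mu\|_\infty$.

**Parameterization and objective.** Policies are tabular softmax, $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$. The default $\pi_0$ is *$\alpha$-optimal*, for some $\alpha:\mathcal S\to[0,1]$, in the sense that

$$d_{\rm TV}\big(\pi^\star(\cdot|s),\pi_0(\cdot|s)\big)=1-\pi_0(a^\star(s)|s)\le\alpha(s).$$

For $\lambda>0$, put $\tau=\lambda/|\mathcal S|$. The objective and the exact gradient update are

$$\mathcal J(\theta)=V^{\pi_\theta}(\mu)-\tau\sum_s \mathrm{KL}\big(\pi_0(\cdot|s),\pi_\theta(\cdot|s)\big),\qquad \theta^{(t+1)}=\theta^{(t)}+\eta\nabla\mathcal J(\theta^{(t)}).$$

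We write $\mathbb E_U$ for the uniform average over states, and

$$\operatorname{err}(\theta)=V^\star(\rho)-V^{\pi_\theta}(\rho),\qquad \Delta=\sup\mathcal J-\mathcal J(\theta^{(0)}).$$

Since the KL divergence is nonnegative,

$$\Delta\le V^\star(\mu)-V^{\pi_{\theta^{(0)}}}(\mu)+\lambda\,\mathbb E_U\,\mathrm{KL}(\pi_0,\pi_{\theta^{(0)}})<\infty.\tag{2.1}$$

## 3 RELATED WORK

**Regularized policy gradients.** Agarwal et al. (2021) analyzed the uniform default, which gives the log barrier. They bound advantages at approximate stationary points, apply the performance difference identity of Kakade and Langford (2002), and count ascent steps. MAPP extended this outline to general defaults, and we keep it. The smoothness estimate used in both papers comes from differentiating the Bellman resolvent twice. Yuan et al. (2022) improved its order from $H^3$ to $H^2$ through a trajectory formula for the Hessian. Our bound has the same order as theirs, and that gain in the horizon is due to them.

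Liu et al. (2024) give elementary analyses of unregularized and entropy-regularized methods. Dai et al. (2026) study a different objective, with the forward KL penalty inside the discounted return, using local smoothness and a Polyak–Łojasiewicz inequality.

**Lower bounds on the return.** Bounding the return below by a reward-weighted log-likelihood goes back to Dayan and Hinton (1997). The version we use, (B.1), is due to Ghosh et al. (2020, Section 3.4), and we reprove it. Vaswani et al. (2022) use related surrogates to guarantee monotone improvement. Our estimate of the softmax normalizer is Hoeffding's lemma (Hoeffding, 1963), used as in the quadratic bound of Böhning (1992) for logistic regression. What we add is the observation that these inequalities absorb the default-policy penalty and replace the whole smoothness analysis, together with the product argument for the error bound.

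## 4 A SHORT THEORY FOR DEFAULT POLICIES

We first record the guarantees to be proved and then give three statements that imply them. All proofs are in Appendix B.

### 4.1 The Guarantees of MAPP

The following are Lemma 4.3, Corollary 4.1, Lemma 4.5 and Corollary 4.2 of MAPP, with the corrections explained in Section 6.

**(G1) Error bound.** If $\|\nabla\mathcal J(\theta)\|_2\le\epsilon_{\rm opt}$, then

$$\operatorname{err}(\theta)\le\min\left\{HD\,\mathbb E_U\!\left[\frac{|\mathcal S|\epsilon_{\rm opt}}{\max\{1-\alpha-\epsilon_{\rm opt}/\tau,\,0\}}+\lambda\alpha\right],\ (|\mathcal A|-1)H^2\Big(D\,\mathbb E_\mu\alpha+\frac{\epsilon_{\rm opt}}{\tau}\Big)\right\},$$

where a zero denominator makes the first term infinite.

The remaining statements concern the range $\max_s\alpha(s)<1-1/(2|\mathcal A|)$, in which

$$\kappa:=\mathbb E_U\!\left[\frac{2|\mathcal A|(1-\alpha)}{2|\mathcal A|(1-\alpha)-1}\right]>1.$$

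**(G2) Simplified error bound.** If $\|\nabla\mathcal J(\theta)\|_\infty\le\tau/(2|\mathcal A|)$, then $\operatorname{err}(\theta)\le\kappa\lambda HD$.

**(G3) Iteration complexity.** Let $\lambda=\epsilon/(\kappa HD)<1$ and $\eta=1/(8H^3+2\tau)$. If $\Delta\le H$, then $\min_{t\le T}\operatorname{err}(\theta^{(t)})\le\epsilon$ for all

$$T\ge 80\,\kappa^2|\mathcal S|^2|\mathcal A|^2H^6D^2/\epsilon^2 .$$

**(G4) Starting at the default.** With the same $\lambda$ and $\eta$, if $\pi_{\theta^{(0)}}=\pi_0$ and $\kappa\le2$, the same conclusion holds for all

$$T\ge 320\,|\mathcal S|^2|\mathcal A|^2H^7D^2\,\|1/\mu\|_\infty\,\mathbb E_\mu[\alpha]/\epsilon^2 .$$

### 4.2 A Lower Bound and Its Consequences

**Lemma 4.1 (Quadratic lower bound).** *Fix $\theta$, write $\pi=\pi_\theta$ and $w=Hd^\pi_\mu$, and define*

$$g_{s,a}=\tau\pi_0(a|s)-\pi(a|s)\big(\tau-w(s)A^\pi(s,a)\big).\tag{4.1}$$

*Then $g=\nabla\mathcal J(\theta)$, and for every $u\in\mathbb R^{\mathcal S\times\mathcal A}$,*

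$$\mathcal J(\theta+u)\ge\mathcal J(\theta)+\langle g,u\rangle-\frac{H^2+\tau}{4}\,\|u\|_2^2.\tag{4.2}$$

The grouping of terms in (4.1) is what shortens the error bound. An upper bound on $g_{s,a^\star(s)}$ is a lower bound on a product, and each factor of that product controls the advantage.

**Theorem 4.2 (Error bound).** *Suppose $\|\nabla\mathcal J(\theta)\|_\infty\le\epsilon_{\rm opt}$, and put $b(s)=\alpha(s)+\epsilon_{\rm opt}/\tau$.*

*(a) If $b(s)\le1$ for all $s$, then $\operatorname{err}(\theta)\le\lambda HD\,\mathbb E_U[b]\le\lambda HD$.*

*(b) In every case, $\operatorname{err}(\theta)\le H^2\,\mathbb E_{s\sim d_\rho^{\pi^\star}}[b(s)]$.*

Part (a) removes the denominator from the first term of (G1), and part (b) removes the factor $|\mathcal A|-1$ from the second.

**Theorem 4.3 (Iteration complexity).** *Suppose $m:=1-\max_s\alpha(s)>0$, $\lambda\le\epsilon/(HD)$ and $0<\eta\le2/(H^2+\tau)$. For every $\theta^{(0)}$, we have $\operatorname{err}(\theta^{(t)})\le\epsilon$ for some*

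$$t\le\frac{2\Delta}{\eta\tau^2m^2}.\tag{4.3}$$

*If $\pi_{\theta^{(0)}}=\pi_0$, then $\Delta\le H^2\max_s\alpha(s)$.*

**Corollary 4.4.** *Statements (G1)–(G4) hold. For an arbitrary initialization, (G3) holds with its iteration count multiplied by $\Delta/H$.*

For $\epsilon\le H$, the largest permitted $\lambda$ and $\eta$ make (4.3) at most $2|\mathcal S|^2H^4D^2\Delta/(m^2\epsilon^2)$. The factor $|\mathcal A|^2$ in the log-barrier rate is the special case $m=1/|\mathcal A|$.

## 5 MULTITASK LEARNING

Theorem 4.3 bounds a hitting time, so it can be averaged over tasks whenever the default has full support. MAPP build their default from a vote among previously solved tasks and analyze the vote with bracketing numbers. This step is separate from the main result, but it also has a short treatment.

Consider $K$ independent, identically distributed tasks on common state and action spaces. Task $k$ comes with a deterministic optimal policy $\pi_k^\star$ and a deterministic estimate $\tilde\pi_k$. Assume the pairs $(\pi_k^\star,\tilde\pi_k)$ are i.i.d. and that $\Pr(\tilde\pi_k(s)\ne\pi_k^\star(s))\le\zeta(s)$. Let $f_s(p)=\mathbb E\,d_{\rm TV}(\pi_k^\star(\cdot|s),p)$, and let $\hat\pi_0(\cdot|s)$ be the point mass at a most frequent action among $\tilde\pi_1(s),\dots,\tilde\pi_K(s)$.

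**Lemma 5.1 (Accuracy of the vote).** *The function $f_s$ is minimized by the point mass at a most probable value of $\pi_k^\star(s)$. For $0<\delta<1$, with probability at least $1-\delta$, every state satisfies*

$$f_s\big(\hat\pi_0(\cdot|s)\big)-\min f_s\le2\zeta(s)+\sqrt{2\log(|\mathcal S||\mathcal A|/\delta)/K}.$$

*For one fixed state, the factor $|\mathcal S|$ can be omitted.*

The proof of Lemma 5.3 in MAPP treats one fixed state. In that case Lemma 5.1 gives their bound with the explicit constant $C=1/\sqrt2$.

## 6 UNDERSTANDING THE EARLIER ANALYSIS

**What has been removed.** The shortest earlier route we know combines the argument of MAPP with the smoothness lemma of Yuan et al. (2022).

| Step | Earlier route | Here |
|---|---|---|
| Gradient formula | Policy gradient theorem and softmax derivatives | Linear term of (4.2) |
| Progress per step | Hessians of the value and the penalty, then the descent lemma | $u=\eta g$ in (4.2) |
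| First error term | Bound the action probability below, then divide the gradient by that bound | One factor of (B.4) |
| Second error term | A second performance difference calculation, with the policies exchanged | The other factor of (B.4) |

**Differences from the printed statements.** Each change in Section 4.1 is taken from the proofs or discussion of MAPP. The first three repair statements that are otherwise false, as Appendix D shows.

1. The second term of (G1) is printed with $\|d_\rho^{\pi_\theta}/\mu\|_\infty$, while the closing display of its proof has $D$. The printed form fails (Example D.1). The argument for it uses, at all states, a probability bound established only where $A^{\pi_\theta}(s,a^\star(s))\ge0$. Theorem 4.2(b) supplies a proof of the form with $D$.
2. Statement (G3) is printed for every initialization, while its proof replaces $\Delta$ by $H$. No count independent of the initialization is possible (Example D.2).
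3. Their proof takes $\pi^\star$ to be deterministic. Statement (G1) needs this (Example D.3).
4. The range of $\alpha$ in (G2)–(G4) is the one in which the fraction defining $\kappa$ is finite and positive. The condition $\kappa\le2$ in (G4) is used in the last line of their proof. If $\kappa>2$, our proof gives the same count with $\lambda=\epsilon/(2HD)$, provided this is below $1$.
5. The step size in (G3) is printed with $8\gamma H^3$, while its proof and the smoothness lemma it invokes both have $8H^3$. Our proof also covers the printed step size when $\gamma\ge1/17$. We make no claim about that step size for smaller $\gamma$.

## 7 DISCUSSION

We can now answer the opening questions.

***A1:** Yes. The change in value is bounded below by a weighted change in log-likelihood, and the KL penalty only adds $\tau\pi_0$ to the weights.*

***A2:** A small gradient bounds a product from below. Where the optimal action has positive advantage, both factors are at most one, so the bound passes to each.*

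The argument uses exact gradients and the forward direction of the KL divergence. Lemma 4.1 holds for every displacement $u$, including a random one, so it may also be a convenient starting point for sampled gradients.

## A Appendix Overview

Appendix B is the complete proof of the main result and relies on no cited theorem. Appendix C proves Lemma 5.1, and Appendix D gives the counterexamples.

## B Single-task results

**Proof of Lemma 4.1.** Let $\pi'=\pi_{\theta+u}$ and $\ell(s,a)=\log\big(\pi'(a|s)/\pi(a|s)\big)$. Along a trajectory started from $\mu$, write $r_t=r(s_t,a_t)$ and $\ell_t=\ell(s_t,a_t)$. A change of measure, together with $r_t\ge0$ and $e^x\ge1+x$, gives

$$\mathbb E_{\pi'}[r_t]=\mathbb E_\pi\big[r_t\,e^{\ell_0+\dots+\ell_t}\big]\ge\mathbb E_\pi[r_t]+\sum_{k\le t}\mathbb E_\pi[r_t\,\ell_k].$$

Multiply by $\gamma^t$ and sum over $t$. The double sum converges absolutely because $\ell$ is bounded. Exchanging the sums and conditioning on $(s_k,a_k)$ yields

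$$V^{\pi'}(\mu)-V^\pi(\mu)\ge\sum_{k\ge0}\gamma^k\,\mathbb E_\pi\big[Q^\pi(s_k,a_k)\ell_k\big]=\sum_{s,a}w(s)\pi(a|s)Q^\pi(s,a)\,\ell(s,a).\tag{B.1}$$

The penalty contributes exactly $\tau\sum_{s,a}\pi_0(a|s)\ell(s,a)$ to the change in $\mathcal J$. Therefore

$$\mathcal J(\theta+u)-\mathcal J(\theta)\ge\sum_{s,a}c_{s,a}\,\ell(s,a),\qquad c_{s,a}:=w(s)\pi(a|s)Q^\pi(s,a)+\tau\pi_0(a|s)\ge0.\tag{B.2}$$

Fix $s$. We have $\ell(s,a)=u_{s,a}-\varphi(1)$, where $\varphi(x)=\log\sum_{a'}\pi(a'|s)e^{xu_{s,a'}}$. The second derivative $\varphi''(x)$ is the variance of $u_{s,\cdot}$ under a probability distribution on $\mathcal A$. It is thus at most $\frac14(\max_a u_{s,a}-\min_a u_{s,a})^2\le\frac12\|u_{s,\cdot}\|_2^2$. By Taylor's theorem,

$$\ell(s,a)\ge u_{s,a}-\sum_{a'}\pi(a'|s)u_{s,a'}-\tfrac14\|u_{s,\cdot}\|_2^2 .$$

Insert this in (B.2), and note that $C_s:=\sum_ac_{s,a}=w(s)V^\pi(s)+\tau\le H^2+\tau$. The coefficient of $u_{s,a}$ is $c_{s,a}-C_s\pi(a|s)=g_{s,a}$, which proves (4.2).

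Finally, $\mathcal J$ is differentiable, because the Bellman equations make $V^\pi$ a rational function of $\pi$ with nonvanishing denominator. The two sides of (4.2) agree at $u=0$, so their difference has a minimum there and their gradients agree. Hence $g=\nabla\mathcal J(\theta)$. ∎

**Proof of Theorem 4.2.** Every policy $\pi$ satisfies

$$V^\star(\rho)-V^\pi(\rho)=H\sum_sd^{\pi^\star}_\rho(s)\,A^\pi(s,a^\star(s)),\qquad A^\pi(s,a)\le H\big(1-\pi(a|s)\big).\tag{B.3}$$

The identity follows by telescoping $\sum_t\gamma^t\,\mathbb E_{\pi^\star}[r_t+\gamma V^\pi(s_{t+1})-V^\pi(s_t)]$ from $s_0\sim\rho$. The inequality follows from $V^\pi(s)\ge\pi(a|s)Q^\pi(s,a)$.

Now take $\pi=\pi_\theta$, fix $s$, and abbreviate $p=\pi(a^\star(s)|s)$ and $A=A^\pi(s,a^\star(s))$. By (4.1), the hypothesis $g_{s,a^\star(s)}\le\epsilon_{\rm opt}$ gives

$$p\cdot\Big(1-\frac{w(s)A}{\tau}\Big)\ge1-b(s).\tag{B.4}$$

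Suppose $A>0$ and $b(s)\le1$. The product is nonnegative and $p>0$, so both factors lie in $[0,1]$. Each is therefore at least $1-b(s)$. The second factor, with $w(s)\ge\mu(s)$, and the first factor, with (B.3), give respectively

$$A\le\frac{\tau\,b(s)}{\mu(s)}\qquad\text{and}\qquad A\le H\,b(s).$$

Both bounds are trivial if $A\le0$, and the latter is also trivial if $b(s)>1$. Substituting them into the identity in (B.3) gives (a) and (b). ∎

**Proof of Theorem 4.3.** If $\operatorname{err}(\theta)>\epsilon$, then $\|g\|_2>\tau m$. Otherwise Theorem 4.2(a), with $\epsilon_{\rm opt}=\tau m$, would give $\operatorname{err}(\theta)\le\lambda HD\le\epsilon$. By (4.2) with $u=\eta g$, a step from such a point raises $\mathcal J$ by at least $\frac\eta2\|g\|_2^2>\frac\eta2\tau^2m^2$. The total rise from $\theta^{(0)}$ is at most $\Delta$, so the first iterate with error at most $\epsilon$ satisfies (4.3).

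If $\pi_{\theta^{(0)}}=\pi_0$, then (2.1), followed by (B.3) with $\rho=\mu$, gives $\Delta\le V^\star(\mu)-V^{\pi_0}(\mu)\le H^2\max_s\alpha(s)$. ∎

**Proof of Corollary 4.4.** If some $b(s)\ge1$, the first term of (G1) is infinite. Otherwise it dominates the bound of Theorem 4.2(a), since $\lambda b=|\mathcal S|\epsilon_{\rm opt}+\lambda\alpha$ and its denominators are at most one. The second term dominates the bound of Theorem 4.2(b), since $d_\rho^{\pi^\star}\le D\mu$.

In (G2) we have $b<1$ and $\kappa>1$, so Theorem 4.2(a) applies.

In (G3) and (G4), the hypotheses of Theorem 4.3 hold, with $1/\eta\le10H^3$, $1/m<2|\mathcal A|$ and $1/\tau=\kappa|\mathcal S|HD/\epsilon$. Hence the right side of (4.3) is at most

$$80\,\kappa^2|\mathcal S|^2|\mathcal A|^2H^5D^2\Delta/\epsilon^2 .$$

This is $\Delta/H$ times the count in (G3). For (G4), use $\kappa\le2$ and $\Delta\le H^2\max_s\alpha(s)\le H^2\|1/\mu\|_\infty\mathbb E_\mu\alpha$. ∎

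## C Multitask learning

**Proof of Lemma 5.1.** Fix $s$ and let $\xi(a)=\Pr(\pi_k^\star(s)=a)$. Then $f_s(p)=1-\sum_a\xi(a)p(a)$, which is minimized by the point mass at a maximizer $a_0$ of $\xi$.

Let $\hat\xi(a)$ be the fraction of votes for $a$, so that $|\mathbb E\hat\xi(a)-\xi(a)|\le\zeta(s)$. Hoeffding's inequality says that an average of $K$ independent variables in $[-1,1]$ exceeds its mean by $x$ or more with probability at most $e^{-Kx^2/2}$. Apply it to $\hat\xi(a)-\hat\xi(a_0)$ for each $a$. Outside an event of probability at most $|\mathcal A|e^{-Kx^2/2}$, the winning action $\hat a$ satisfies

$$0\le\hat\xi(\hat a)-\hat\xi(a_0)\le\xi(\hat a)-\xi(a_0)+2\zeta(s)+x.$$

The quantity to be bounded is $\xi(a_0)-\xi(\hat a)$. Choosing $x$ proves the claim for one state, and a union bound over states proves it for all. ∎

## D Counterexamples

**Example D.1 (The mismatch coefficient).** Take $\gamma=1/2$ and two states. In state 1, *stay* pays $1/4$ and remains there, while *go* pays $0$ and moves to state 2. State 2 is absorbing, with actions *good* and *bad* paying $1$ and $0$. The optimal policy is (*go*, *good*), and $V^\star(1)=1$. Let $\pi_0$ be (*go*, *bad*), and set

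$$\alpha=(0,1),\qquad\rho=(1,0),\qquad\mu=(9/10,\,1/10),\qquad\tau=9/121.$$

Fix $\pi_\theta(\textit{go}\,|1)=1/10$ and let $\pi_\theta(\textit{good}\,|2)\to0$. In the limit,

$$V^\pi(1)=\tfrac9{22},\qquad A^\pi(1,\textit{go})=-\tfrac9{22},\qquad w(1)=\tfrac{18}{11},\qquad d^\pi_\rho=\big(\tfrac{10}{11},\tfrac1{11}\big).$$

By (4.1), $g_{1,\textit{go}}\to\frac9{10}\tau-\frac1{10}\cdot\frac{81}{121}=0$ and $g_{2,\textit{good}}\to0$. The coordinates of $g$ sum to zero at each state, so $\epsilon_{\rm opt}:=\|g\|_2\to0$. The printed second term tends to $4\cdot\frac{100}{99}\cdot\frac1{10}=\frac{40}{99}$. The error tends to $\frac{13}{22}$, which is larger.

**Example D.2 (The initialization).** Take one state, $\gamma=1/2$, two actions paying $1$ and $0$, and a uniform default with $\alpha=1/2$. For $\epsilon=1$ we get $\kappa=2$ and $\lambda=1/4$. By (4.1), the gradient is bounded uniformly in $\theta$. For any fixed $T$ and $\eta$, a sufficiently large initial logit on the second action therefore keeps its probability above $1/2$ for all $t\le T$. All these iterates have error greater than $1$.

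**Example D.3 (A randomized optimal policy).** Take one state, $\gamma=0$, $\lambda=1$, eighteen actions paying $1$ and eighteen paying $0$. Let $\pi^\star=\pi_0$ be uniform on the first group, so that their TV distance is $\alpha=0$. Let $\pi_\theta$ tend to the uniform distribution on the second group. Then every coordinate of $g$ tends to $\pm1/18$, so $\epsilon_{\rm opt}:=\|g\|_2\to1/3$. The first term of (G1) tends to $1/2$, while the error tends to $1$.
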